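# Near Optimality of Decentralized Policies for Interacting Particle Diffusions beyond the McKean–Vlasov Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of $N$ diffusions in $\mathbb R^d$, $d\ge3$, which start from a common point, have independent additive non-degenerate noises, and interact through their empirical measure. The drift and costs are bounded and Lipschitz in the state, the action and the measure (in Wasserstein-1 distance). The action space is compact and satisfies an entropy bound that holds in finite dimension. For such data the McKean–Vlasov approximation is accurate only to order $N^{-1/d}$. We ask how much of this error is due to a lack of shared information. (i) We show that agents who observe only their own states come within $O(N^{-2/(d+2)})$ of the centralized optimum. Their policy is obtained from a McKean–Vlasov problem with explicitly corrected coefficients. (ii) We give one model in which this order is attained for all large $N$, even if the agents pool all information at sampling times spaced at least a constant multiple of $N^{-2/(d+2)}$ apart. (iii) We give a model in which every decentralized optimal policy of the uncorrected problem loses order $N^{-1/d}$.

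## 1 Introduction

A large stochastic team is hard to optimize. It is also hard to operate, since a centralized policy needs the state of every agent at every instant. The McKean–Vlasov approximation addresses both difficulties. One replaces the system

$$dX^i_t=b(X^i_t,\mu^N_t,U^i_t)\,dt+\sigma\,dW^i_t,\qquad X_0^i=x,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\tag{1.1}$$

by one diffusion whose coefficients depend on its own law, solves the resulting problem, and gives the solution to every agent.

Pradhan and Yüksel [17] study this procedure, together with time discretization, for bounded data that are Lipschitz in the Wasserstein-1 distance. Building on [18], they compare centralized information with the structure in which agents share the mean field at the sampling times. Their comparison is asymptotic, and it suggests a quantitative question: *for a given $N$, how much is shared information worth?*

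The literature offers two ways to bound this quantity. The first passes through the McKean–Vlasov value. Convergence of the $N$-particle value was proved by Lacker [11], and rates were obtained in [4, 5]. Munoz [15] recently proved the rate $N^{-1/d}$ for $d\ge3$ and Wasserstein-Lipschitz costs, on the torus with a uniformly convex Hamiltonian. Independent copies of a McKean–Vlasov control achieve the same accuracy, so in that setting information is worth at most $O(N^{-1/d})$. This route can give no better, because the convergence rate is sharp [5, 15].

The second way compares centralized and decentralized policies directly. Jackson and Lacker [10] obtain a gap of $O(1/N)$ in this manner. They require decoupled dynamics and smooth costs that are convex or satisfy a smallness condition.

For merely Lipschitz data we know of no bound better than $N^{-1/d}$. We show that, for additive non-degenerate noise, the leading error is a bias which can be removed without communication. For a function $F$ of a probability measure, let $F_N(\mu)$ be the expected value of $F$ at the empirical measure of $N$ independent samples from $\mu$. The *corrected* McKean–Vlasov problem is obtained by applying this operation to all the coefficients.

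Our contributions are as follows. They concern $d\ge3$, a finite horizon, a constant invertible $\sigma$, and Assumptions 1 and 2 below.

- The value of the corrected problem is within $O(N^{-2/(d+2)})$ of the centralized value. Its near optimal policies, run by each agent on its own state, are near optimal to the same order (Theorem 4.7). No convexity or uniqueness of optimizers is needed, and the drift may depend on the mean field.
- The exponent $2/(d+2)$ is sharp. The lower bound holds in one fixed model, and it persists when the agents share everything with a period or delay $h\ge C_0N^{-2/(d+2)}$ (Theorem 5.1).
- The correction is needed: in another model, every decentralized optimal policy of the uncorrected problem loses order $N^{-1/d}$ (Theorem 5.2).

Several ideas come from earlier work. Averaging over product measures is used in [4, 10]. Producing a mean-field competitor for each realization of the particle system, and estimating the noise after heat smoothing, is the strategy of Munoz [15]. He constructs the competitor by repeated optimal couplings; we obtain it from a minimax theorem, in a weaker metric. He also shows that cooperating particles outperform independent ones when $d=1$. Theorem 3.2 is a transport counterpart of the divergence bounds for permutation mixtures in [8, 14]. Its proof uses an exact discrete mixture representation, in the spirit of [13], and the dyadic argument of [7]. Lemma 4.1 adapts Azuma's argument for multiplicative systems [1], and Lemma 4.6 uses the relative entropy method [9, 12].

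## 2 Optimal Control of $N$-Particle Diffusions and the Corrected McKean–Vlasov Model

Throughout, $d\ge3$, $N\ge2$, and
$$\varepsilon_N:=N^{-2/(d+2)}.$$
After an affine change of coordinates we take $\sigma=I$ and $x=0$ in (1.1).

Let $\mathcal P_1$ be the space of probability measures on $\mathbb R^d$ with a first moment, with the Wasserstein-1 distance $\mathcal W$. We write $g_t$ for the law $N(0,tI)$ and for its density, $P_tf=f*g_t$, $\langle x\rangle=1+|x|$, and $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. The action space $(\mathbb U,d_{\mathbb U})$ is a compact metric space. Functions of the action are extended to $\mathcal P(\mathbb U)$ by integration.

**Assumption 1.** For some $L\ge1$, the drift $b(x,\mu,u)$, the running cost $c(x,\mu,u)$ and the terminal cost $G(\mu)$ are bounded by $L$, and are $L$-Lipschitz for the metric $|x-x'|+\mathcal W(\mu,\mu')+d_{\mathbb U}(u,u')$.

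**Assumption 2.** For $0<\delta\le1$, the space $\mathbb U$ can be covered by at most $\exp(L\delta^{-d/2})$ balls of radius $\delta$.

The terminal cost of [17] corresponds to $G(\mu)=\int c_T(x,\mu)\,\mu(dx)$. Assumption 2 holds, for a suitable $L$, for finite sets and for compact subsets of Euclidean spaces. In Sections 3 and 4, constants $C$ depend only on $d$, $T$ and $L$.

**Centralized policies.** A centralized policy consists of a filtered probability space, an $(\mathcal F_t)$-Brownian motion $\mathbf W=(W^1,\dots,W^N)$, and progressively measurable $\mathcal P(\mathbb U)$-valued processes $U^i$. Its cost is
$$J^N=\mathbb E\Big[\frac1N\sum_{i=1}^N\int_0^Tc(X^i_t,\mu^N_t,U^i_t)\,dt+G(\mu^N_T)\Big].$$
The infimum of $J^N$ is denoted by $V^N$.

**Local policies.** A local policy is a non-anticipative Borel map $\pi:[0,T]\times C([0,T];\mathbb R^d)\to\mathcal P(\mathbb U)$, used by every agent as $U^i_t=\pi(t,X^i)$. By Girsanov's theorem, (1.1) then has a weak solution that is unique in law. We write $J^N(\pi)$ for its cost and set $V^N_{\rm loc}=\inf_\pi J^N(\pi)\ge V^N$.

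**The corrected problem.** For Lipschitz $F$ on $\mathcal P_1$, set
$$F_N(\mu)=\int F(\mu_{\mathbf y})\,\mu^{\otimes N}(d\mathbf y).$$
Define $b_N,c_N,G_N$ in this way, with $x$ and $u$ held fixed. Coupling the samples shows that they satisfy Assumption 1 with the same $L$. For a progressively measurable control $U$ on any filtered space with a Brownian motion $W$, consider
$$dY_t=b_N(Y_t,m_t,U_t)\,dt+dW_t,\qquad Y_0=0,\qquad m_t=\mathcal L(Y_t),\tag{2.1}$$
$$\hat J^N(U)=\mathbb E\int_0^Tc_N(Y_t,m_t,U_t)\,dt+G_N(m_T).$$
Let $\hat V^N=\inf_U\hat J^N(U)$. We say that $U$ is *generated by* a local policy $\pi$ if $U_t=\pi(t,Y)$. The uncorrected problem is defined in the same way from $b,c,G$, and has value $V$.

## 3 Approximation of the Empirical Measure by Independent Samples

In this section we show that a short interval of noise makes any configuration look like an independent sample to every Lipschitz functional.

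### 3.1 A discrete factorization of the Gaussian kernel

**Lemma 3.1.** *There are a countable set $I$ and positive numbers $(a_l)_{l\in I}$ with $\sum_l\sqrt{a_l}<\infty$, depending only on $d$, such that for all $r>0$ and $x\in\mathbb R^d$,*
$$\delta_x*g_{r^2}=\sum_{(j,l)\in\mathbb Z^d\times I}w_x(j,l)\,q_{j,l},\qquad 0\le w_x(j,l)\le a_le^{-|x/r-j|}.$$
*Here $q_{j,l}$ is a probability measure on $r(j+[0,1]^d)$ that does not depend on $x$.*

*Proof.* By scaling and taking products, it suffices to treat one coordinate with $r=1$. Put $z_0=j$ if $x\ge j$, and $z_0=j+1$ otherwise. For $z\in[j,j+1)$ we have $(z-z_0)(x-z_0)\ge0$. Hence, with $y=|x-z_0|$,
$$g_1(z-x)=\sum_{m\ge0}e^{-y^2/2}\frac{y^m}{m!}\;g_1(z-z_0)\,|z-z_0|^m .$$
Take $l=(z_0-j,m)$, and let $q_{j,l}$ have density proportional to $g_1(z-z_0)|z-z_0|^m$ on $[j,j+1)$. Its weight is at most
$$e^{-y^2/2}\frac{y^m}{m!}\le2^{-m}e^{2y-y^2/2}\le C2^{-m}e^{-|x-j|}.$$
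Labels corresponding to the other endpoint receive weight zero. ∎

**Theorem 3.2.** *Let $F:\mathcal P_1\to\mathbb R$ be $1$-Lipschitz, $\mathbf x\in(\mathbb R^d)^N$ and $0<\theta\le T$. With $M=\frac1N\sum_i\langle x_i\rangle^{d+1}$,*
$$\big|\mathbb EF(\mu_{\mathbf x+\mathbf W_\theta})-F_N(\mu_{\mathbf x}*g_\theta)\big|\le C\sqrt{M/N}\;\theta^{1/2-d/4}.$$

*Proof.* Let $r=\sqrt\theta$. Give the labels $\lambda=(j,l)$ the metric
$$\varrho(\lambda,\lambda')=r|j-j'|+\sqrt d\,r\,\mathbf 1_{\lambda\ne\lambda'},$$
so that $\mathcal W(q_\lambda,q_{\lambda'})\le\varrho(\lambda,\lambda')$. The function
$$F^\circ(\lambda_1,\dots,\lambda_N)=\int F(\mu_{\mathbf y})\prod_iq_{\lambda_i}(dy_i)$$
is symmetric and $1/N$-Lipschitz in each label. It is therefore a $1$-Lipschitz function of the empirical measure of the labels, for the associated Wasserstein distance $\mathcal W_\varrho$.

Both quantities in the statement are expectations of $F^\circ$ over independent labels. In the first, $\lambda_i\sim w_{x_i}$. In the second, $\lambda_i\sim\bar w:=\frac1N\sum_iw_{x_i}$. In both cases the empirical measure $\hat w$ of the labels has mean $\bar w$, and
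$$\mathbb E|\hat w(A)-\bar w(A)|\le\sqrt{\bar w(A)/N}\quad\text{for every set }A.$$
It suffices to deduce that $\mathbb E\mathcal W_\varrho(\hat w,\bar w)\le C\sqrt{M/N}\,r^{1-d/2}$.

Let $j_k\in2^k\mathbb Z^d$ be obtained by rounding each coordinate of $j$ toward zero. Fix $l_0\in I$. For a $1$-Lipschitz function $\psi$ of the label, put $\psi_0(j)=\psi(j,l_0)$ and write
$$\psi(j,l)=\psi_0(0)+[\psi(j,l)-\psi_0(j)]+\sum_{k\ge0}[\psi_0(j_k)-\psi_0(j_{k+1})].$$
The first bracket is bounded by $Cr$. The $k$th term of the sum is a function of $j_k$, is bounded by $C2^kr$, and vanishes when $j_k=0$. Kantorovich duality gives
$$\mathbb E\mathcal W_\varrho(\hat w,\bar w)\le\frac C{\sqrt N}\Big(r\sum_{j,l}\sqrt{\bar w(j,l)}+\sum_{k\ge0}2^kr\sum_{y\in2^k\mathbb Z^d\setminus\{0\}}\sqrt{\bar w(j_k=y)}\Big).$$

By Lemma 3.1, $\sum_j\langle rj\rangle^{d+1}\bar w(j,l)\le Ca_lM$. Also $|j_k|\le|j|$, and $\sum_{y\in s\mathbb Z^d\setminus\{0\}}\langle y\rangle^{-d-1}\le Cs^{-d}$ for all $s>0$. By the Cauchy–Schwarz inequality, the expression in parentheses is at most
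$$C\sqrt M\Big(r^{1-d/2}\sum_l\sqrt{a_l}+\sum_{k\ge0}(2^kr)^{1-d/2}\Big)\le C\sqrt M\,r^{1-d/2},$$
where we used $d\ge3$. ∎

### 3.2 Replacement of the coefficients

Let $n=\lceil1/\varepsilon_N\rceil$, $\tau=T/n$ and $t_k=k\tau$. Then
$$\tau+N^{-1/2}\tau^{1/2-d/4}\le C\varepsilon_N.\tag{3.1}$$
Put $t^-=0$ for $t<\tau$, and $t^-=t_k$ for $t_{k+1}\le t<t_{k+2}$. Thus $\tau\le t-t^-<2\tau$ whenever $t\ge\tau$.

Given a centralized policy, define the $\mathcal F_{t^-}$-measurable measure
$$\nu_t=\mu^N_{t^-}*g_{t-t^-}$$
and the error
$$\Delta_t=\frac1N\sum_i\sup_{u}\Big(|b(X^i_t,\mu^N_t,u)-b_N(X^i_t,\nu_t,u)|+|c(X^i_t,\mu^N_t,u)-c_N(X^i_t,\nu_t,u)|\Big).$$

**Corollary 3.3.** *Under Assumptions 1 and 2, every centralized policy satisfies*
$$\mathbb E\int_0^T\Delta_t\,dt+\big|\mathbb EG(\mu^N_T)-\mathbb EG_N(\nu_T)\big|\le C\varepsilon_N.$$

*Proof.* The interval $[0,\tau)$ contributes at most $C\tau$. For $t\ge\tau$, let $\tilde\mu$ be the empirical measure of the points $X^i_{t^-}+W^i_t-W^i_{t^-}$. Then $\mathcal W(\mu^N_t,\tilde\mu)\le2L\tau$.

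Let $F$ be $G$, or $c(x,\cdot,u)$, or a coordinate of $b(x,\cdot,u)$. By Theorem 3.2 and (3.1),
$$\big|\mathbb E[F(\tilde\mu)\mid\mathcal F_{t^-}]-F_N(\nu_t)\big|\le C\varepsilon_N\Big(\frac1N\sum_i\langle X^i_{t^-}\rangle^{d+1}\Big)^{1/2}.$$
The right side does not depend on $(x,u)$ and has mean at most $C\varepsilon_N$. This proves the claim for $G$.

By Gaussian concentration, $F(\tilde\mu)$ is conditionally sub-Gaussian about its conditional mean, with variance proxy $2L^2\tau/N$. The set $\{|x|\le N\}\times\mathbb U$ has a $\tau$-net of log-cardinality at most $C\tau^{-d/2}$. The expected largest deviation over this net is therefore at most $C\sqrt{\tau/N}\,\tau^{-d/4}\le C\varepsilon_N$. Passing from the net to the whole set costs $C\tau$. Finally, $\mathbb P(|X^i_t|>N)\le C/N$ and the coefficients are bounded. ∎

## 4 Near Optimality of the Corrected McKean–Vlasov Solution for $N$-Particle Diffusions

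In Sections 4.1 and 4.2 we fix a centralized policy, and write $B^i_t=b(X^i_t,\mu^N_t,U^i_t)$.

### 4.1 A maximal inequality

**Lemma 4.1.** *Let $M^1,\dots,M^N$ be continuous local martingales on $[s_0,s]$ that start at zero and satisfy $\langle M^i,M^j\rangle=0$ for $i\neq j$. Then, for all $\lambda\in\mathbb R$,*
$$\mathbb E\exp\Big(\lambda\sum_iM^i_s-5\lambda^2\sum_i\sup_t|M^i_t|^2\Big)\le1 .$$

*Proof.* Let $\tilde M^i$ be $M^i$ stopped when $|\lambda M^i|$ reaches $1/2$. By Itô's formula, $\prod_i(1+\lambda\tilde M^i)$ is a bounded martingale with mean one. It suffices to show that
$$1+\lambda\tilde M^i_s\ge\exp(\lambda M^i_s-5z^2),\qquad z=\sup_t|\lambda M^i_t|.$$
If $z<1/2$, this follows from $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. If $z\ge1/2$, the left side is at least $1/2$ and the right side is at most $e^{-3z^2}<1/2$. ∎

Let $\|f\|_w=\sup_x|f(x)|/\langle x\rangle^{d+2}$. For continuous $f$ with $\|f\|_w<\infty$ and $0\le s_0\le s\le T$, define
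$$Z_{s_0,s}(f)=\frac1N\sum_i\Big[f(X^i_s)-P_{s-s_0}f(X^i_{s_0})-\int_{s_0}^s\nabla P_{s-t}f(X^i_t)\cdot B^i_t\,dt\Big].\tag{4.1}$$
This definition is pathwise, so $f$ may depend on the whole sample point. It gives
$$|Z_{s_0,s}(f)|\le C\|f\|_\infty,\qquad Z_{0,s}(f)=Z_{0,s_0}(P_{s-s_0}f)+Z_{s_0,s}(f).\tag{4.2}$$
Let
$$\mathcal G=\{P_\tau f:\ |f(0)|\le1,\ \operatorname{Lip}f\le1\}.$$

**Lemma 4.2.** *Let $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be an $\mathcal F_{s_0}$-measurable random continuous function. Suppose that $|\Phi(x,0)|\le1$ and that $\Phi$ is $1$-Lipschitz in its second argument. Then*
$$\mathbb E\sup_{q\in\mathcal G^d}\big|Z_{s_0,s}\big(\Phi(\cdot,q(\cdot))\big)\big|\le C\varepsilon_N.$$
*In particular, $\mathbb E\sup_{q\in\mathcal G}|Z_{s_0,s}(q)|\le C\varepsilon_N$.*

*Proof.* **Step 1: tails.** Let $f$ be $\mathcal F_{s_0}$-measurable with $\|f\|_w\le\delta$, where $\delta$ is deterministic. By Itô's formula, the $i$th bracket in (4.1) is the terminal value of
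$$M^i_t=\int_{s_0}^t\nabla P_{s-u}f(X^i_u)\cdot dW^i_u=P_{s-t}f(X^i_t)-P_{s-s_0}f(X^i_{s_0})-\int_{s_0}^t\nabla P_{s-u}f(X^i_u)\cdot B^i_u\,du .$$
We have $\|P_uf\|_w\le C\delta$ and $\|\nabla P_uf\|_w\le C\delta u^{-1/2}$. Hence $\sup_t|M^i_t|\le C\delta R_i$, where the variables $R_i=1+\sup_{t\le T}|W^i_t|^{d+2}$ are i.i.d.

By Chebyshev's inequality, the event $A=\{\frac1N\sum_iR_i^2\le\mathbb ER_1^2+1\}$ satisfies $\mathbb P(A^c)\le C/N$. Lemma 4.1 yields
$$\mathbb P\big(|\mathbf 1_AZ_{s_0,s}(f)|>z\big)\le2\exp\big(-Nz^2/(C\delta^2)\big).\tag{4.3}$$
The supremum in the statement is at most $\frac CN\sum_iR_i$. By the Cauchy–Schwarz inequality, $A^c$ contributes at most $CN^{-1/2}$ to its mean.

**Step 2: covering numbers.** In the uniform norm, the unit ball of $C^m([0,1]^d)$ has log-covering number at most $C\delta^{-d/m}$ [19, Theorem 2.7.1]. Put $r=\sqrt\tau$. On $j+[0,1]^d$, members of $\mathcal G$ have $C^1$ norm at most $C\langle j\rangle$ and $C^d$ norm at most $C\langle j\rangle r^{1-d}$. Cover their restrictions to accuracy $\delta\langle j\rangle^{d+2}/C$, using $m=1$ or $m=d$, and sum the log-covering numbers over $j\in\mathbb Z^d$. This gives
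$$\log\mathcal N(\mathcal G^d,\|\cdot\|_w,\delta)\le C\min\{\delta^{-d},\,r^{1-d}\delta^{-1}\}.$$
Splitting the integral at $\delta=r$, we obtain $\int_0^\infty\sqrt{\log\mathcal N}\,d\delta\le Cr^{1-d/2}$.

**Step 3: chaining.** By (4.3), the process $q\mapsto\mathbf 1_AZ_{s_0,s}(\Phi(\cdot,q))$ has sub-Gaussian increments for the metric $CN^{-1/2}\|q-q'\|_w$. It has continuous paths, and its value at $q=0$ has absolute mean at most $CN^{-1/2}$. Dudley's entropy bound [19, Corollary 2.2.8] shows that its expected supremum is at most $CN^{-1/2}r^{1-d/2}$. We conclude by (3.1). ∎

### 4.2 A lower bound on the cost of centralized policies

Fix a sample point of the particle system, so that $\mu^N$ and $\nu$ are deterministic flows. A *frozen control* is a control $U$ on an auxiliary filtered space, with state
$$dY_t=b_N(Y_t,\nu_t,U_t)\,dt+dW_t,\qquad Y_0=0.$$
We write $\mathbb E'$ for the expectation on that space, and set
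$$m_t=\mathcal L(Y_t),\qquad z=\mathbb E'\int_0^Tc_N(Y_t,\nu_t,U_t)\,dt.$$

**Lemma 4.3.** *There is a constant $K=K(L,T)$ such that, with $\alpha_k=K\tau$ for $k\le n-2$ and $\alpha_{n-1}=K$, every frozen control satisfies*
$$\hat V^N\le z+G_N(\nu_T)+\sum_{k=0}^{n-1}\alpha_k\,\mathcal W(m_{t_k}*g_\tau,\mu^N_{t_k}*g_\tau)+C\tau .$$

*Proof.* Let $\tilde Y$ solve (2.1) with the same $U$ and $W$. Gronwall's inequality gives
$$\mathbb E'|\tilde Y_t-Y_t|\le Le^{2LT}\int_0^T\mathcal W(m_s,\nu_s)\,ds.$$
Hence, for some $K=K(L,T)$,
$$\hat V^N\le\hat J^N(U)\le z+G_N(\nu_T)+K\int_0^T\mathcal W(m_t,\nu_t)\,dt+K\,\mathcal W(m_T,\nu_T).$$
The drift is bounded, and convolution does not increase $\mathcal W$. So for $t\ge\tau$,
$$\mathcal W(m_t,\nu_t)\le2L\tau+\mathcal W(m_{t^-}*g_\tau,\mu^N_{t^-}*g_\tau),$$
while $\mathcal W(m_t,\nu_t)\le L\tau$ for $t<\tau$. ∎

We will write the distances in Lemma 4.3 in dual form. Let $\mathcal A$ be the set of $1$-Lipschitz functions on $\mathbb R^d$ that vanish at the origin, and let
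$$H_t(x,p)=\min_{u\in\mathbb U}\{b_N(x,\nu_t,u)\cdot p+c_N(x,\nu_t,u)\}.$$
This function is bounded by $L(1+|p|)$. It is $L$-Lipschitz in $p$ and $L(1+|p|)$-Lipschitz in $x$.

**Lemma 4.4.** *For each sample point and each $\mathbf f=(f_0,\dots,f_{n-1})\in\mathcal A^n$, there is a Borel function $p$ on $[0,T)\times\mathbb R^d$, Lipschitz in $x$ for each $t$ and bounded by $C$, such that*
$$p_t=\sum_{k:\,t_k>t}\alpha_k\nabla P_{t_{k+1}-t}f_k+\int_t^T\nabla P_{s-t}\varphi_s\,ds,\qquad\varphi_s:=H_s(\cdot,p_s(\cdot)).\tag{4.4}$$
*Moreover, there is a random variable $\Xi$ with $\mathbb E\,\Xi\le C\varepsilon_N$ such that, simultaneously for all $\mathbf f$,*
$$\sum_k\alpha_k|Z_{0,t_k}(P_\tau f_k)|+\int_0^T|Z_{0,s}(\varphi_s)|\,ds\le\Xi.\tag{4.5}$$

*Proof.* **Step 1: existence and a Lipschitz bound.** We use
$$\|\nabla P_u\psi\|_\infty\le u^{-1/2}\|\psi\|_\infty,\qquad\operatorname{Lip}(\nabla P_u\psi)\le u^{-1/2}\operatorname{Lip}\psi.$$
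The sum in (4.4) is bounded by $\sum_k\alpha_k\le C$. Its Lipschitz constant is at most $\sum_{t_k>t}\alpha_k(t_{k+1}-t)^{-1/2}\le C(T-t)^{-1/2}$.

For $\lambda=\lambda(L,T)$ large, the right side of (4.4) is a contraction in the norm $\sup_te^{-\lambda(T-t)}\|p_t\|_\infty$. The Picard iterates from zero therefore converge and are bounded by $C$. Consecutive iterates $p,p'$ satisfy
$$\operatorname{Lip}p'_t\le C_1(T-t)^{-1/2}+L\int_t^T(s-t)^{-1/2}\operatorname{Lip}p_s\,ds .$$
Since $e^{-y}\le y^{-1/4}$, we may also choose $\lambda$ so that
$$L\int_t^T(s-t)^{-1/2}e^{-\lambda(s-t)}(T-s)^{-1/2}\,ds\le\tfrac12(T-t)^{-1/2}.$$
By induction, $\operatorname{Lip}p_t\le2C_1e^{\lambda(T-t)}(T-t)^{-1/2}$ for every iterate, and hence for the limit. Thus there is a deterministic function $\ell(t)=C(T-t)^{-1/2}\ge1$ that bounds the uniform norms and the Lipschitz constants of both $p_t$ and $\varphi_t$.

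**Step 2: smooth approximation.** Let $\chi(u)=\min\{1,\tau^2/u^2\}$. Writing $(I-P_\tau)^2P_u=\int_0^\tau\!\int_0^\tau\frac14\Delta^2P_{u+v+v'}\,dv\,dv'$ shows that
$$\|(I-P_\tau)^2P_u\psi\|_\infty\le C\chi(u)\|\psi\|_\infty.$$
Apply this in (4.4) to $\psi=\nabla f_k$ and $\psi=\nabla\varphi_s$. Since $\int_0^\infty\chi=2\tau$,
$$\int_0^T\|(I-P_\tau)^2p_t\|_\infty\,dt\le C\tau\Big(\sum_k\alpha_k+\int_0^T\ell(s)\,ds\Big)\le C\tau .$$
So $\tilde p_t:=P_\tau(2p_t-P_\tau p_t)$ belongs to $3\ell(t)\mathcal G^d$ and satisfies $\int_0^T\|p_t-\tilde p_t\|_\infty\,dt\le C\tau$.

**Step 3: proof of (4.5).** By (4.2), the times $s<\tau$ contribute at most $C\tau$. For $s\ge\tau$,
$$Z_{0,s}(\varphi_s)=Z_{0,s^-}(P_{s-s^-}\varphi_s)+Z_{s^-,s}(\varphi_s).$$
In the first term, $P_{s-s^-}\varphi_s\in\ell(s)\mathcal G$. In the second, we replace $p_s$ by $\tilde p_s$, using (4.2) and Step 2. Then (4.5) holds with
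$$\Xi=C\tau+\sum_k\alpha_k\sup_{q\in\mathcal G}|Z_{0,t_k}(q)|+\int_\tau^T\Big[\ell(s)\sup_{q\in\mathcal G}|Z_{0,s^-}(q)|+\sup_{q\in\mathcal G^d}\big|Z_{s^-,s}\big(H_s(\cdot,3\ell(s)q)\big)\big|\Big]ds .$$
The function $H_s$ is $\mathcal F_{s^-}$-measurable. Lemma 4.2 therefore applies to $\Phi(x,q)=H_s(x,3\ell(s)q)/(3L\ell(s))$, and it also bounds the other suprema. Since $\ell$ is integrable, $\mathbb E\,\Xi\le C\varepsilon_N$. ∎

**Theorem 4.5.** *Under Assumptions 1 and 2, every centralized policy satisfies $\hat V^N\le J^N+C\varepsilon_N$.*

*Proof.* Fix a sample point and $\mathbf f\in\mathcal A^n$, and put
$$v=\sum_k\alpha_kP_{t_{k+1}}f_k(0)+\int_0^TP_s\varphi_s(0)\,ds.$$
For a continuous path $\xi$ starting at $0$ and a bounded measurable path $B$, let
$$\mathsf M_s(f)=f(\xi_s)-P_sf(0)-\int_0^s\nabla P_{s-t}f(\xi_t)\cdot B_t\,dt.$$
Fubini's theorem and (4.4) give the deterministic identity
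$$\sum_k\alpha_k\mathsf M_{t_k}(P_\tau f_k)+\int_0^T\mathsf M_s(\varphi_s)\,ds=\sum_k\alpha_kP_\tau f_k(\xi_{t_k})+\int_0^T\big[\varphi_t(\xi_t)-p_t(\xi_t)\cdot B_t\big]dt-v.\tag{4.6}$$

**Step 1: the frozen problem.** Choose a Borel minimizer $u^*(t,x)$ in $H_t(x,p_t(x))$. Girsanov's theorem provides a frozen control with $U_t=\delta_{u^*(t,Y_t)}$. Apply (4.6) to $Y$ and its drift. The left side has $\mathbb E'$-mean zero by Itô's formula, and the integrand on the right equals $c_N(Y_t,\nu_t,U_t)$. For this control,
$$z+\sum_k\alpha_k\int P_\tau f_k\,dm_{t_k}=v.\tag{4.7}$$

**Step 2: the particles.** Apply (4.6) to $(X^i,B^i)$ and average over $i$. The left side is at least $-\Xi$ by (4.5). By the definition of $H$,
$$\varphi_t(X^i_t)\le b_N(X^i_t,\nu_t,U^i_t)\cdot p_t(X^i_t)+c_N(X^i_t,\nu_t,U^i_t).$$
Since $|p|\le C$, we obtain
$$v\le\sum_k\alpha_k\int P_\tau f_k\,d\mu^N_{t_k}+\Lambda,\tag{4.8}$$
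where
$$\Lambda=\frac1N\sum_i\int_0^Tc(X^i_t,\mu^N_t,U^i_t)\,dt+C\int_0^T\Delta_t\,dt+\Xi$$
does not depend on $\mathbf f$.

**Step 3: minimax.** Let $\mathcal K$ be the set of vectors $(z,m_{t_0},\dots,m_{t_{n-1}})$ produced by frozen controls. It is convex, since one may choose between two controls by a coin toss at time zero. The set $\mathcal A^n$ is convex, and compact for locally uniform convergence. The payoff
$$\Pi=z+\sum_k\alpha_k\int P_\tau f_k\,d(m_{t_k}-\mu^N_{t_k})$$
is affine in each of its two arguments and continuous in $\mathbf f$. Under these conditions the minimax theorem [6] gives
$$\inf_{\mathcal K}\max_{\mathcal A^n}\Pi=\max_{\mathcal A^n}\inf_{\mathcal K}\Pi.$$
By (4.7) and (4.8), the right side is at most $\Lambda$. Kantorovich duality and Lemma 4.3 now yield
$$\hat V^N\le\Lambda+G_N(\nu_T)+C\tau .$$
This holds at almost every sample point, and its right side is a random variable. We take expectations and use Corollary 3.3 and Lemma 4.4. ∎

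### 4.3 Near optimality of local policies

**Lemma 4.6.** *Let Assumption 1 hold. If a control $U$ of the corrected problem is generated by a local policy $\pi$, then $|J^N(\pi)-\hat J^N(U)|\le CN^{-1/2}$.*

*Proof.* On path space, let $\mathbb P$ be the law of the particle system under $\pi$, and let $\mathbb Q=\mathcal L(Y)^{\otimes N}$, with $Y$ and $m_t$ as in (2.1). Write $U^i_t=\pi(t,X^i)$ and
$$D^i_t=b(X^i_t,\mu^N_t,U^i_t)-b_N(X^i_t,m_t,U^i_t).$$

We first show that $D^i_t$ has sub-Gaussian norm at most $CN^{-1/2}$ under $\mathbb Q$. The law $m_t$ is sub-Gaussian, because $|Y_t|\le LT+|W_t|$. Replace the atom $X^i_t$ of $\mu^N_t$ by an independent sample from $m_t$. This changes $D^i_t$ by a variable of sub-Gaussian norm at most $C/N$. Given $X^i$, the result is a centered function of $N$ independent samples $y_j\sim m_t$. Its Doob martingale differences are bounded by $\frac LN(|y_j|+\int|y|\,dm_t)$, which proves the claim.

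The same bound holds with $c$ in place of $b$, and for $G(\mu^N_T)-G_N(m_T)$. By Hoeffding's inequality it also holds for $\frac1N\sum_i\int_0^Tc_N(X^i_t,m_t,U^i_t)\,dt$ minus its $\mathbb Q$-mean.

Let $\mathcal E(t)<\infty$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ up to time $t$. If $D$ is any of these variables and is determined by time $t$, the entropy inequality gives
$$\mathbb E_{\mathbb P}|D|^2\le C(1+\mathcal E(t))/N.\tag{4.9}$$
By Girsanov's theorem,
$$\mathcal E(t)=\frac12\sum_i\int_0^t\mathbb E_{\mathbb P}|D^i_s|^2\,ds\le C\int_0^t(1+\mathcal E(s))\,ds.$$
Hence $\mathcal E(T)\le C$. Applying (4.9) to the three cost terms proves the lemma. ∎

We can now state the main result.

**Theorem 4.7.** *Under Assumptions 1 and 2, for all $N\ge2$,*
$$\hat V^N-CN^{-2/(d+2)}\le V^N\le V^N_{\rm loc}\le\hat V^N+CN^{-1/2}.$$
*Moreover, if a local policy $\pi$ generates a $\delta$-optimal control of the corrected problem, then*
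$$J^N(\pi)\le V^N+\delta+CN^{-2/(d+2)}.$$
*For every $\delta>0$ there is such a policy that depends only on the time and the agent's current state.*

*Proof.* Take a $\delta$-optimal control $U$ in (2.1), and disintegrate
$$dt\,\mathbb E[\delta_{Y_t}(dx)\,U_t(du)]=dt\,m_t(dx)\,\pi(t,x)(du).$$
By the mimicking theorem [3, Corollary 3.7], replacing a bounded drift by its conditional expectation given the current state yields an equation with a weak solution that has the same time marginals. Here the new drift is $b_N(x,m_t,\pi(t,x))$. So $\pi$ generates a control with the same flow $m_t$ and the same cost.

The inequalities now follow from Theorem 4.5 and Lemma 4.6. ∎

**Remark 4.8.** The corrected coefficients have the same bounds and Lipschitz constants as the original ones, so the corrected problem belongs to the class discretized in [17]. Local policies include piecewise-constant ones, and the constant in Theorem 4.7 does not depend on their time step.

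## 5 Sharpness under Decentralized and Sampled Mean-Field Sharing Information Structures

In this section $T=1$. For $h\in(0,1]$, call a centralized policy *$h$-isolated* if
$$U^i_t=\pi^i(t,\Theta,X^i)\qquad\text{for }t>1-h.$$
Here $\Theta$ is an $\mathcal F_{1-h}$-measurable random variable with values in a Polish space, and the $\pi^i$ are non-anticipative Borel maps.

This class contains all decentralized policies, including asymmetric and randomized ones. It contains the policies that share all information with delay $h$. When $1/h$ is an integer, it also contains those that share all information at the multiples of $h$, and in particular the piecewise-constant centralized policies on that grid.

**Theorem 5.1.** *For each $d\ge3$ there are a model satisfying Assumptions 1 and 2 and positive constants $c_*,C_0,N_0$ with the following property. If $N\ge N_0$ and $C_0\varepsilon_N\le h\le1$, then every $h$-isolated policy satisfies*
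$$J^N\ge V^N+c_*\varepsilon_N.$$
*In particular, $V^N_{\rm loc}-V^N\ge c_*N^{-2/(d+2)}$ for $N\ge N_0$.*

*Proof.* **Step 1: the model.** Let $c_0=2^{-d}\min_{[0,1]^d}g_1$ and $a=c_0/4$. Take $\mathbb U=\{u\in\mathbb R^d:|u|\le a\}$, $b=u$ and $c=0$.

For $k\ge1$, let $\mathcal Q_k$ be the family of open dyadic subcubes of $[0,1]^d$ with side $r_k=2^{-k}$. Put
$$f_Q(x)=\operatorname{dist}(x,Q^c)-\operatorname{dist}(-x,Q^c),\qquad\Gamma_k(\mu)=\sum_{Q\in\mathcal Q_k}\Big|\int f_Q\,d\mu\Big|,$$
and define
$$G(\mu)=\sup_{k\ge1}\min\{\Gamma_k(\mu),\kappa r_k^2\}.$$
The constant $\kappa\in(0,1]$ is chosen in Step 4. Every signed sum $\sum_{Q\in\mathcal Q_k}\pm f_Q$ is $1$-Lipschitz, so $G$ is bounded and $1$-Lipschitz.

Set $\rho=(\kappa^2N)^{-1/(d+2)}$, so that
$$N^{-1/2}\rho^{1-d/2}=\kappa\rho^2,\qquad\rho^{-d}/N=\kappa^2\rho^2.\tag{5.1}$$
We assume $h\ge\rho^2$ and take $N$ large, depending on $d$ and $\kappa$. The constants $c_1,c_2,c_3$ below depend only on $d$.

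**Step 2: the particles occupy many cubes.** Fix an $h$-isolated policy. Choose $k$ with $\rho/2<r:=r_k\le\rho$. Put $n_*=Nr^d$, which tends to infinity with $N$.

For $Q\in\mathcal Q_k$, let $Q^\circ$ be the concentric cube of side $r/2$, on which $f_Q\ge r/4$. Let $n_Q$ be the number of particles in $Q^\circ$ at time $1$, and set
$$\Psi=\frac1N\sum_{Q\in\mathcal Q_k}\min\{n_Q,n_*\}.$$

Write $\mathbb E_0$ for the expectation under zero control. Then $n_Q$ is binomial with mean at least $c_0n_*$, so $\mathbb E_0\Psi\ge c_0/4$ for large $N$. Moving one particle changes $\Psi$ by at most $1/N$. The bounded differences inequality gives $\log\mathbb E_0e^{\lambda(\mathbb E_0\Psi-\Psi)}\le\lambda^2/(8N)$.

The controlled terminal law has relative entropy at most $Na^2/2$ with respect to the uncontrolled one. The entropy inequality therefore gives
$$\mathbb E\Psi\ge c_0/4-a/2=c_0/8.$$

Let $\mathbb P'$ be the conditional law given $\Theta$ and all paths up to time $1-h$. Call $Q$ *good* if $\sum_i\mathbb P'(X^i_1\in Q^\circ)\ge c_1n_*$, where $c_1=c_0/16$. By Jensen's inequality, the conditional mean of $\Psi$ is at most $c_1+r^d\,\#\{\text{good }Q\}$. Hence
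$$\mathbb E\,\#\{\text{good }Q\}\ge c_1r^{-d}.\tag{5.2}$$

**Step 3: isolated agents cannot remove the fluctuations.** Under $\mathbb P'$ the equations decouple after time $1-h$. By uniqueness in law, the variables $X^i_1$ are independent.

By Pinsker's inequality, the $\mathbb P'$-law of $X^i_1$ is within $a/2\le1/8$, in total variation, of a Gaussian with covariance $hI$. That Gaussian gives $Q\cup(-Q)$ mass at most $2r^d(2\pi h)^{-d/2}<1/4$. So $\xi_i=f_Q(X^i_1)$ vanishes with $\mathbb P'$-probability at least $1/2$.

Let $\mathsf q(\xi,\lambda)$ be the largest $\mathbb P'$-probability that $\xi$ lies in a closed interval of length $\lambda$. An interval of length $r/8$ misses either $\{0\}$ or $[r/4,\infty)$. Therefore
$$1-\mathsf q(\xi_i,r/8)\ge\tfrac12\,\mathbb P'(X^i_1\in Q^\circ).$$
The Kolmogorov–Rogozin inequality [16, Chapter III] states that, for independent $\xi_i$ and $\lambda\ge\lambda_0>0$,
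$$\mathsf q\Big(\sum_i\xi_i,\lambda\Big)\le\frac{A_0\lambda}{\lambda_0}\Big(\sum_i\big(1-\mathsf q(\xi_i,\lambda_0)\big)\Big)^{-1/2},$$
with an absolute constant $A_0$. Take $\lambda_0=r/8$ and $\lambda=2c_2r\sqrt{n_*}$, with $c_2$ small. For large $N$ and each good $Q$, with $\mathbb P'$-probability at least $1/2$,
$$\Big|\int f_Q\,d\mu^N_1\Big|\ge\frac{c_2r\sqrt{n_*}}N=c_2r^dN^{-1/2}r^{1-d/2}\ge c_2r^d\kappa\rho^2 .$$
Since $G(\mu)\ge\sum_{Q\in\mathcal Q_k}\min\{|\int f_Q\,d\mu|,\kappa r^{d+2}\}$, we conclude from (5.2) that
$$J^N\ge c_3\kappa\rho^2,\qquad c_3=\tfrac12c_1\min\{c_2,\tfrac14\}.\tag{5.3}$$

**Step 4: a centralized controller does better.** The Boué–Dupuis formula [2] states that, for bounded Borel $F$,
$$-\log\mathbb Ee^{-F(\mathbf W)}=\inf_v\mathbb E\Big[F\Big(\mathbf W+\int_0^\cdot v_t\,dt\Big)+\frac12\int_0^1|v_t|^2dt\Big],$$
where $v$ ranges over progressively measurable square-integrable processes. Projecting $v^i$ onto $\mathbb U$ changes it by $(|v^i|-a)_+\le|v^i|^2/(4a)$. As $G$ is $1$-Lipschitz, the choice $F=2aN\,G(\mu_{\mathbf W_1})$ gives
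$$V^N\le-\frac1{2aN}\log\mathbb Ee^{-2aN\,G(\mu_{\mathbf W_1})}.\tag{5.4}$$

Let $\eta\in(0,1)$, put $\delta=\eta^2\kappa\rho^2$, and choose $m$ with $\eta\rho/2<r_m\le\eta\rho$. Constants $C_\eta$ depend only on $\eta$ and $d$. The odd map $\vec f=(f_Q)_{Q\in\mathcal Q_1\cup\dots\cup\mathcal Q_m}$ takes values in a space of dimension at most $C_\eta\rho^{-d}$. Give this space the norm $\|s\|=\max_{k\le m}\sum_{Q\in\mathcal Q_k}|s_Q|$. Then
$$\|\vec f(x)\|\le1,\qquad G(\mu)\le\Big\|\int\vec f\,d\mu\Big\|+\delta.$$

Let $S'$ and $S''$ be the sums of $\vec f(W^i_1)/N$ over two disjoint groups of $\lfloor N/2\rfloor$ indices. Then $S'$ and $-S''$ are independent, centered and identically distributed. Since $\sum_{Q\in\mathcal Q_k}f_Q^2\le r_k^2$, the Cauchy–Schwarz inequality and (5.1) give
$$\mathbb E\|S'\|\le\sum_{k\le m}N^{-1/2}r_k^{1-d/2}\le C_\eta\delta .$$
So $S'$ lies in a ball of radius $2C_\eta\delta$ with probability at least $1/2$. By a volume argument, this ball can be partitioned into $M\le\exp(C_\eta\rho^{-d})$ sets of diameter at most $2\delta$.

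The vectors $S'$ and $-S''$ fall in the same set with probability at least $1/(4M)$. On that event $G(\mu_{\mathbf W_1})\le3\delta+1/N$, where the last term accounts for a leftover index when $N$ is odd. By (5.4) and (5.1),
$$V^N\le3\delta+C_\eta\rho^{-d}/N=(3\eta^2+C_\eta\kappa)\,\kappa\rho^2 .$$
Choose first $\eta$ and then $\kappa$ so that $3\eta^2+C_\eta\kappa\le c_3/2$. Comparing with (5.3) proves the theorem, with $C_0=\kappa^{-4/(d+2)}$ and $c_*=c_3\kappa C_0/2$. ∎

Local policies are $h$-isolated. Theorems 4.7 and 5.1 thus show that sharing information with a period or delay $h\ge C_0\varepsilon_N$ has the same worst-case order of loss as never sharing it.

We next show that the uncorrected problem cannot replace the corrected one in Theorem 4.7.

**Theorem 5.2.** *For each $d\ge3$ there is a model satisfying Assumptions 1 and 2 in which some local policy generates an optimal control of the uncorrected problem, and every such policy $\pi$ satisfies*
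$$J^N(\pi)-V^N\ge\tfrac14N^{-1/d}\qquad\text{for all large }N.$$

*Proof.* Let $\mathbb U$ be the closed unit ball, $b=u$ and $c=0$. With $\bar\mu=\int x\,d\mu$, set
$$G(\mu)=\min\big\{1,\ (\mathcal W(\mu,g_1)-2|\bar\mu|)_++|\bar\mu|^2\big\}.$$
This function is bounded and Lipschitz, and vanishes only at $g_1$. So the optimal controls are exactly those with terminal law $g_1$, and the zero control is one of them.

Under any local policy that generates an optimal control, the $X^i_1$ are i.i.d. with law $g_1$. A union of $N$ balls of radius $N^{-1/d}$ has $g_1$-mass at most $1/2$. Hence $\mathcal W(\mu^N_1,g_1)\ge\frac12N^{-1/d}$, and
$$J^N(\pi)\ge\tfrac12N^{-1/d}-2\sqrt{d/N}.$$

Now use the constant control $se_1$, where $s=N^{-1/(d+2)}$. Put $\zeta=\mathcal W(\mu_{\mathbf W_1},g_1)+2|\bar\mu_{\mathbf W_1}|$. The cost of this control is at most $\mathbb E(\zeta-s)_++s^2+d/N$.

The empirical rate of [7, Theorem 1] gives $\mathbb E\zeta\le CN^{-1/d}\le s$ for large $N$. The Gaussian Poincaré inequality gives $\operatorname{Var}\zeta\le9/N$. Therefore $V^N\le C\varepsilon_N=o(N^{-1/d})$. ∎

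**Remark 5.3.** Assumption 2 cannot be dropped from Theorem 4.7. Let $\mathbb U$ be the set of odd $1$-Lipschitz functions vanishing outside $[-1,1]^d$, which is compact in the uniform norm. Take $b=0$, $G=0$ and $c(x,\mu,u)=\int u\,d\mu$.

Every local policy costs at least $-1/N$, since the other agents contribute mean zero. A centralized controller can achieve running cost $-\Gamma_k(\mu^N_t)$, where $2^{kd}\asymp N$. For $t\ge1/2$ and each $Q\in\mathcal Q_k$, with probability bounded below, $Q\cup(-Q)$ contains exactly one particle and that particle lies in $Q^\circ$. So $\mathbb E\Gamma_k(\mu^N_t)$, and hence $V^N_{\rm loc}-V^N$, is at least a positive constant times $N^{-1/d}$ for large $N$.

## 6 Conclusion

For finite-horizon problems in dimension $d\ge3$ with additive non-degenerate noise and a common initial point, under Assumptions 1 and 2, centralized information is worth order $N^{-2/(d+2)}$ in the worst case. The larger error $N^{-1/d}$ of the McKean–Vlasov approximation is removed by averaging its coefficients over samples of size $N$.

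The exponent reflects a balance of two quantities. Noise renews the configuration at spatial scale $r$ in time $r^2$, during which a bounded control moves the particles by order $r^2$. The fluctuations at that scale have Wasserstein size $N^{-1/2}r^{1-d/2}$. The two agree at $r=N^{-1/(d+2)}$.

Degenerate noise, diffusion matrices that depend on the state or the law, and the discounted criterion are all allowed in [17] but are not covered here.
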